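\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rrob}{\mathcal{R}_{\mathrm{rob}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\LARGE \bf The trade-off between samples and computation\\ in adversarially robust classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear or kernel classifier can be trained against an adversary from few samples and with one convex program, if success is measured by a surrogate loss. We determine the cost of competing with the best robust classification error itself, on an arbitrary distribution. The learner must withstand perturbations of size $\xi$ and is compared with the best affine classifier facing perturbations of size $\rho>\xi$. For Euclidean and kernel classifiers, the sample size $m$ and the running time $T$ trade off along the curve $\log m\cdot\log T\approx1/(\rho^2-\xi^2)$, up to polylogarithmic factors. For $\ell_\infty$ attacks in dimension $d$ the curve is $\log m\cdot\log_dT\approx1/(\rho-\xi)^2$. We attain these curves with semidefinite programs that generate no adversarial examples and return a robustness certificate. We prove matching lower bounds for statistical query learners and, in the Euclidean case, for all learners under a hardness assumption on noisy parity equations. The lower bounds apply as soon as the required excess error is of order $1/\sqrt{\log m}$.
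\end{abstract}

\section{Introduction}

Training a classifier that resists small perturbations of its input has a statistical cost and a computational cost. Bertolace, Gatsis and Margellos \cite{BGM} address both at once. They replace the inner maximization of adversarial training by a margin, obtain sample complexity bounds of the same order as for natural training, and compute the classifier by a linear or second-order cone program. Their guarantee is expressed through the minimum of a hinge surrogate. On non-separable data this minimum can exceed the best robust error by a factor of order $1/\xi$, and no other convex loss of a linear classifier avoids such a factor \cite{BLSS}.

What do the two costs become when the target is the best robust error? Even without an adversary, two rather different answers are known for a margin $\gamma$. Exhaustive search uses $\mathrm{poly}(1/\gamma)$ samples and time $e^{\tilde O(1/\gamma^2)}$ \cite{BS00}. Regression on polynomial features uses $e^{\tilde O(1/\gamma)}$ samples and a comparable time \cite{SSS}, but its output is not known to be robust. Shalev-Shwartz, Shamir and Tromer \cite{SST} set these two results side by side, and asked for the running time of natural learning problems as a function of the available data. We find this function, together with its dependence on the power of the adversary.

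\subsection{Our methodology and contribution}

Let $\Delta=\sqrt{\rho^2-\xi^2}$ for Euclidean attacks and $\Delta=\rho-\xi$ for $\ell_\infty$ attacks. The notation $\tilde O$ hides powers of $\log(1/(\Delta\epsilon))$, where $\epsilon$ is the excess error.

\begin{itemize}
\item For every $1\le k\le1/\Delta$ we give a robust learner that uses $e^{\tilde O(k)}$ samples and time $e^{\tilde O(1/(k\Delta^2))}$, in any Hilbert space. For $\ell_\infty$ attacks the sample size gains a factor $\log d$ and the time is $d^{\tilde O(1/(k\Delta^2))}$ (Theorem~\ref{thm:upper}).
\item We show that the whole curve is optimal for statistical query learners, in both norms and for all radii up to $1/2$ (Theorem~\ref{thm:sq}). In the Euclidean case a substantially faster learner of any kind would give a faster algorithm for noisy XOR equations (Theorem~\ref{thm:xor}).
\item At $k\approx1/\Delta$ the exponent of the running time is $\tilde O(1/\Delta)$. The robust learners of \cite{DKM19,DKM20} have exponent $(\rho-\xi)^{-2}$, up to logarithms.
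\end{itemize}

The method keeps two features of \cite{BGM}. The loss is evaluated on clean examples only, and robustness comes from a constraint on the model. We replace the hinge by a polynomial, and the weight vector by its moments. A coarse guess of the classifier lowers the degree of that polynomial. In the Euclidean case we also use a dichotomy: either many different solutions exist and their average is hard to attack, or the solutions already found reveal part of the optimal weight vector.

\subsection{Related work}

Diakonikolas, Kane and Manurangsi \cite{DKM19,DKM20} give proper robust learners with error $1.01\,\OPT+\epsilon$. They show, under exponential time hypotheses, that their quadratic exponents are essentially optimal for proper learners running in time polynomial in $1/\epsilon$. Our classifiers are not linear. Birnbaum and Shalev-Shwartz \cite{BSS} trade time against the approximation ratio, without an adversary. Lange and Vasilyan \cite{LV} make polynomial regression robust under log-concave marginals. Gaps between the information-theoretic sample size and the one needed by efficient algorithms are known for halfspaces over sparse vectors \cite{DLS} and for margin halfspaces with random label noise \cite{DDKWZ}. We are not aware of an earlier determination of the curve studied here, even for $\xi=0$.

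Several of our tools are borrowed. Polynomial approximation followed by a choice of threshold comes from \cite{KKMS,SSS}, and moment relaxations from \cite{Lasserre}. Our coarse guesses come from Maurey's sampling argument \cite{Pisier} and from the Gaussian proof of the dual Sudakov inequality \cite{LT}. Random guesses of a correlated direction also appear in \cite{APS}. Spreading a relaxed solution is inspired by list-decodable regression \cite{KKK}, and contracting a moment tensor with Gaussian vectors by \cite{BKS}. The lower bounds use periodic labels, as in \cite{SZB}, the correlation method for statistical queries \cite{FGRVX}, and the correlation between parity and majority \cite{KKMS,Daniely}.

\section{Learning in the presence of an adversary}

\subsection{Adversarial attacks and the benchmark}

Examples $(x,y)\in X\times\{-1,1\}$ are drawn independently from an unknown distribution $\Pp$. We consider the two geometries for which \cite{BGM} gives convex programs.

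\begin{itemize}
\item[(E)] $X$ is the unit ball of a real Hilbert space, and attacks are measured in its norm. Points are accessed through inner products.
\item[(B)] $X=[-1,1]^d$ with $d\ge2$, and attacks are measured in the $\ell_\infty$ norm.
\end{itemize}

We write $\|\cdot\|$ for the attack norm, $\|\cdot\|_*$ for its dual and $|\cdot|$ for the Euclidean norm. The robust error of a real function $h$ on the ambient space is
\[
\Rrob^\xi[h]=\Pp\{\exists\tilde x:\ \|\tilde x-x\|\le\xi,\ y\,h(\tilde x)\le0\}.
\]
The least robust error of an affine classifier at radius $\rho$ is
\[
\OPT_\rho=\inf_{\|w\|_*\le1,\ b\in\R}\Pp\{y(\ip wx+b)\le\rho\}.
\]

\begin{definition}
\emph{Robust learner.} Fix $0\le\xi<\rho\le1$ and $\epsilon,\delta\in(0,1/2]$. A robust learner returns, for every $\Pp$ and with probability at least $1-\delta$, a function $h$ with $\Rrob^\xi[h]\le\OPT_\rho+\epsilon$.
\end{definition}

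The case $\xi=0$ is agnostic learning with a margin. Throughout, $\gamma=\rho-\xi$, $\Delta$ is as in the introduction, and $\Lambda=\log(2/(\Delta\epsilon))$. Note that $\gamma\ge\Delta^2/2$. The letters $c,C$ denote positive absolute constants. Time counts real arithmetic operations, inner products and draws of random variables.

A \emph{statistical query} of tolerance $\tau$ \cite{Kearns} returns $\E\psi(x,y)$ up to an error $\tau$, for a function $\psi$ with values in $[-1,1]$ chosen by the learner. Averaging over about $\tau^{-2}$ examples answers such a query. Hence $\log(1/\tau)$ plays the role of $\log m$, and the number $Q$ of queries plays the role of time.

\subsection{Proposed approach: a polynomial margin surrogate}

Put $\eta=\epsilon/20$, fix an integer $1\le k\le1/\Delta$, and let $a=1/(6k)$. Appendix~\ref{app:poly} constructs an odd polynomial $g$ of degree $D=O(k\Lambda)$, with $4^{-D}\le\eta$, such that $g'$ is a positive multiple of a square and
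\begin{equation}\label{eq:g}
g(a)\ge1-\eta,\qquad g(12)=1.
\end{equation}
Thus $g$ imitates the sign function on $[-12,12]$ and increases on all of $\R$. With $\Gamma=(1-g)/2$, our surrogate loss is
\[
\phi(t)=\eta+\frac{\Gamma(t-2a)^2}{1-\eta}+\Big(\frac t3\Big)^{2D}.
\]
It satisfies
\begin{equation}\label{eq:phi}
\phi(t)\ge\max\{\Gamma(t),\,(t/3)^{2D}\}\quad\text{for all }t\in\R.
\end{equation}
Indeed, $\Gamma(t)\le\eta$ for $t\ge a$, while $\Gamma(t-2a)\ge\max\{1-\eta,\Gamma(t)\}$ for $t<a$.

This surrogate is close to the $0$--$1$ loss only on a window about $k$ times as wide as its transition. We therefore compare each example with a guessed linear classifier, called a \emph{filter}. Examples far on its wrong side are discarded, and examples far on its right side are shifted back into the window. A larger $k$ tolerates a worse filter, so fewer filters need to be tried. In return, moments of higher degree must be estimated. This is the origin of the trade-off.

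\section{Main results}

\subsection{Sample and time complexity bounds}

\subsubsection{Upper bounds}

\begin{theorem}\label{thm:upper}
\emph{Robust learning along the curve.} For every integer $1\le k\le1/\Delta$ there is a robust learner whose sample size and running time are at most
\begin{align*}
\text{(E):}\quad m&=e^{Ck\Lambda^3}\log\tfrac2\delta,& T&=m^Ce^{C\Lambda/(k\Delta^2)},\\
\text{(B):}\quad m&=e^{Ck\Lambda^3}\log(2d)\log\tfrac2\delta,& T&=m^Cd^{\,C\Lambda/(k\Delta^2)}.
\end{align*}
It also returns a number $\widehat{\mathcal R}$ such that, with probability at least $1-\delta$,
\[
\Rrob^\xi[h]\le\widehat{\mathcal R}\le\OPT_\rho+\epsilon.
\]
Evaluating $h$ takes time $e^{O(k\Lambda^2)}$ in (E) and $d^{O(k\Lambda)}$ in (B). In (B), and in (E) when the dimension is at most $(\Delta\epsilon)^{-10}$, the examples can be replaced by at most $T$ statistical queries of tolerance $e^{-Ck\Lambda^2}$.
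\end{theorem}

\begin{proof}
The learner is described in Section~\ref{sec:alg}. Monotonicity of $g$ certifies robustness, and a good filter makes the surrogate accurate at the optimal classifier. The proof is in Appendices~\ref{app:cert}--\ref{app:main}.
\end{proof}

\begin{remark}
\emph{Kernel-based classifiers.} Let $\Phi$ be the feature map of a kernel with $\|\Phi(x)\|\le1$. Suppose that every admissible perturbation of an input moves $\Phi(x)$ by at most $\xi$, as under the Lipschitz assumption of \cite{BGM}. Then $h\circ\Phi$ is robust to these perturbations, and the learner only needs kernel evaluations. As in \cite{BGM}, the benchmark is the margin error in feature space.
\end{remark}

\subsubsection{Lower bounds}

\begin{theorem}\label{thm:sq}
\emph{Statistical query learners.} Let $0\le\xi<\rho\le1/2$ and
\[
6\le\log\frac2\tau\le\frac1{2560\,\Delta},\qquad\epsilon\le\frac1{10\sqrt{\log(2/\tau)}}.
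\]
A robust learner that makes $Q$ queries of tolerance $\tau$ satisfies
\[
\log Q\ge\frac c{\Delta^2\log(1/\tau)}
\]
in (E), in every dimension at least $\Delta^{-2}$. In (B) with $d\ge\Delta^{-4}$, the same bound holds for $\log_dQ$.
\end{theorem}

\begin{proof}
The label is a periodic function of a hidden sum of coordinates. The examples are then shifted by an amount that the adversary can undo. See Appendix~\ref{app:sq}.
\end{proof}

\begin{corollary}\label{cor}
\emph{The optimal trade-off.} Let $\rho\le1/2$, $\epsilon=\Delta$, $\delta=1/2$ and $C\log^2(1/\Delta)\le\log(1/\tau)\le c/\Delta$. In (E) with dimension $\lceil\Delta^{-2}\rceil$, the least number $Q$ of queries of tolerance $\tau$ needed by a robust learner satisfies
\[
\frac c{\Delta^2}\le\log Q\cdot\log\frac1\tau\le\frac{C\log^3(1/\Delta)}{\Delta^2}.
\]
In (B) with $d\ge\Delta^{-4}$, the same holds with $\log_dQ$.
\end{corollary}

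\begin{proof}
Apply Theorem~\ref{thm:sq}, and Theorem~\ref{thm:upper} with $k=\lfloor\log(1/\tau)/(C\Lambda^2)\rfloor$. The factor $m^C$ is absorbed because $\log(1/\tau)\le1/\Delta$.
\end{proof}

\begin{remark}
\emph{Effect of the adversarial power.} Keep the gap $\gamma=\rho-\xi$ fixed. In (B) the curve does not depend on $\xi$. In (E) we have $\Delta^2=\gamma(\gamma+2\xi)$, so a stronger adversary makes the task cheaper. At $\xi=1/4$, for instance, the product of the two exponents is of order $1/\gamma$ instead of $1/\gamma^2$. The reason is that an effective Euclidean attack must be aligned with the weight vector, and therefore carries information about it.
\end{remark}

To treat learners of any kind, we use the \emph{noisy $K$-XOR problem} on $N$ variables. Each equation consists of a uniform $K$-subset $I\subseteq\{1,\dots,N\}$ and a sign. One must decide whether the signs are uniform, or equal $\prod_{i\in I}z_i$ for a hidden $z\in\{-1,1\}^N$, flipped independently with probability $1/4$.

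\begin{theorem}\label{thm:xor}
\emph{Arbitrary learners.} Let $0\le\xi<\rho\le1/2$, and let $K$ be odd with $K\le N<1/(4K\Delta^2)$. Suppose that a robust learner for (E) in dimension $N+1$, with $\epsilon=1/(12\sqrt K)$ and $\delta=1/10$, uses $m$ samples and that training and evaluation take time $T$. Then noisy $K$-XOR can be decided with probability $2/3$ from $m+O(K)$ equations in time $\mathrm{poly}(N,m,T)$.
\end{theorem}

\begin{proof}
Each equation is turned into one example. See Appendix~\ref{app:xor}.
\end{proof}

\begin{remark}
\emph{The hardness assumption.} Suppose that for $3\le K\le N/2$, noisy $K$-XOR with $2^KN$ equations requires time $2^{N^{1-o(1)}}$. Taking $K$ of order $\log m$ gives $\log T\ge(\Delta^2\log m)^{-1+o(1)}$ for $\log m\le\Delta^{-1+\Omega(1)}$. For fixed $K$ the assumption agrees with the known algorithms and sum-of-squares lower bounds \cite{RRS,KMOW}. For dense equations it agrees with the best known running time \cite{BKW}. The intermediate range has been studied less.
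\end{remark}

\subsection{Classifier computation}\label{sec:alg}

Let $p$ be the least multiple of $4$ with $D^22^{-p/2}\le\eta$, and let $q=\lceil192D/(k\Delta)^2\rceil$. Then $p=O(\Lambda)$ and $q=O(\Lambda/(k\Delta^2))$. In (E) we work in $\R^n$ with $\log n=O(\Lambda)$, after the projection described below. In (B) we put $n=d$.

\subsubsection{Semidefinite programming formulation for one cell}

Fix a bias $b$. A \emph{cell} is a set of weight vectors $\{w(u):|u|\le1\}$ with $w(u)=w_0+R\,v(u)$, of the following form.

\begin{itemize}
\item In (E), $|w_0|\le1$, $R=\sqrt{1-|w_0|^2}$ and $v(u)=Pu$, where $P$ is the orthogonal projection onto $w_0^\perp$.
\item In (B), $w_0=0$, $R=1$, $u=(u^+,u^-)\in\R^{2d}$ and $v_i(u)=(u_i^+)^2-(u_i^-)^2$. This cell is the unit $\ell_1$ ball.
\end{itemize}

The cell is \emph{final} in (B), and in (E) when $\xi R^2\le\gamma$. Put $\sigma=0$ for a final cell and $\sigma=\xi R^2/2$ otherwise. Put $s=k(\gamma+\sigma)$.

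The decision variable is a \emph{pseudo-expectation}. This is a linear functional $L$ on polynomials in $u$ of degree at most $4(D+p)$ such that
\begin{equation}\label{eq:L}
L1=1,\qquad L\pi^2\ge0,\qquad L[(1-|u|^2)\pi^2]\ge0
\end{equation}
for all polynomials $\pi$ of admissible degree. These are semidefinite constraints. Evaluation at a point of the unit ball satisfies them. We write $A(L)=L[v^{\otimes p}]$, and $\|\cdot\|_F$ for the Euclidean norm of a tensor.

The list $\mathcal F$ of filters is chosen without looking at the data. In (E), draw $\lceil4e^{q/2}\rceil$ vectors $w_0+RG/\sqrt q$ with $G$ standard Gaussian, and keep those of norm at most $1+2\sqrt n$. In (B), take all averages of $q$ vectors, each of which is zero or a signed coordinate vector.

For an example $(x,y)$ and a filter $f$, let
\begin{align*}
\mu(w)&=\big(y(\ip wx+b)-\xi+\sigma/2\big)/s,\\
M(u)&=\mu(w(u))-(\mu(f)-1)_+,\\
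\ell_{f,L}(x,y)&=\begin{cases}1&\text{if }\mu(f)<-1,\\ L[\phi(M)]&\text{otherwise.}\end{cases}
\end{align*}
The loss $\ell_{f,L}$ is nonnegative and affine in $L$. Lemma~\ref{lem:est} provides an affine estimate $\widehat\E\,\ell_{f,L}$ of its mean.

Let $J=1$ for a final cell and $J=16^p$ otherwise. For $j=1,\dots,J$, compute a pair $(f_j,L_j)$ that solves, to accuracy $\eta$,
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{f\in\mathcal F,\ L}\quad&\widehat\E\,\ell_{f,L}\\
\text{s.t.}\quad&\eqref{eq:L},\quad\ip{A(L_i)}{A(L)}\le16^{-p}\ \ (i<j).
\end{aligned}
\end{equation}
For each $f$ this is a semidefinite program. With $\mathrm{clip}$ denoting truncation to $[-1,1]$, the cell produces the score and the certificate
\begin{align*}
H(x)&=\frac1J\sum_j\mathrm{clip}\,L_j\Big[g\Big(\frac{\ip{w(u)}x+b}s\Big)\Big],\\
\bar\ell(x,y)&=\eta+\frac1J\sum_j\min\{1,\ell_{f_j,L_j}(x,y)\}.
\end{align*}

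\subsubsection{Search over cells}

A \emph{trial} draws $b$ uniformly from $[-4,4]$. In (E), if the dimension exceeds $(\Delta\epsilon)^{-10}$, it also draws $\lceil256/(\gamma\eta)^2\rceil$ examples and projects all later inputs onto their span. It starts from $w_0=0$ and performs at most $r_0=\lceil2^{14}\log(1/\gamma)\rceil+1$ rounds of the following steps.

\begin{enumerate}
\item Solve \eqref{eq:sdp} with fresh filters and fresh examples, and record $(H,\bar\ell)$. Stop if the cell is final.
\item Choose $j\in\{1,\dots,J\}$ and $i\in\{0,\dots,p-1\}$ uniformly. Contract $i$ slots of $A(L_j)$ with independent standard Gaussian vectors, and $p-1-i$ slots with independent uniform coordinate vectors. Normalize the result to a unit vector $\hat e$, which lies in $w_0^\perp$.
\item Draw $\lambda$ uniformly from $[-R,R]$ and replace $w_0$ by $w_0+\lambda\hat e$.
\end{enumerate}

A trial also stops if $\mathcal F$ is empty or the contraction vanishes. The learner runs $e^{O(\Lambda^3)}\log(2/\delta)$ trials.

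Finally, divide $[-1,1]$ into $\lceil1/\eta\rceil$ equal intervals and let $\Theta$ be the set of their midpoints. For every recorded pair and every $\theta\in\Theta$, estimate
\begin{equation}\label{eq:cert}
\Pp\{\bar\ell(x,y)\ge(1-y\theta)/2\}
\end{equation}
to accuracy $\eta$ on fresh examples. Return the classifier $h=H-\theta$ with the smallest estimate. Let $\widehat{\mathcal R}$ be that estimate plus $\eta$.

\section{Conclusion}

We determined how samples and running time can be exchanged when a classifier must compete with the best robust affine one. The exchange is governed by a single parameter $\Delta$, which depends on the two radii and on the norm of the attack. The upper bounds hold for all distributions and need no adversarial examples.

The result has three limits. The unconditional lower bound concerns statistical query learners. It requires excess error of order at most $1/\sqrt{\log m}$, so it leaves open whether a fixed excess error allows a better curve. Finally, our constants are large, and we make no claim of practical efficiency.

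\appendices
\section{Definitions and theorems}

We use three standard facts.

(F1) If $\pi$ has degree at most $D$ and $|\pi|\le1$ on $[-12,12]$, then $|\pi(t)|\le\max\{1,(|t|/6)^D\}$ on $\R$, and $|\pi'|\le D^2/12$ on $[-12,12]$. If $|\pi|\le1$ on $[-1,1]$, the absolute values of its coefficients sum to at most $C^D$ \cite{Rivlin}.

(F2) A nonnegative univariate polynomial, or a nonnegative homogeneous polynomial in two variables, is a sum of squares. Hence $L$ preserves inequalities of these two kinds after polynomials in $u$ are substituted for the variables. Also $(L[\pi\pi'])^2\le L\pi^2\cdot L\pi'^2$.

(F3) Let a convex body in $[-1,1]^I$ have a separation oracle and contain a ball of radius $\varrho$. A feasible $\eta$-minimizer of a linear function $\ip\alpha\cdot$ can be found in time polynomial in $I$, $\log(1/\varrho)$ and $\log(2+|\alpha|/\eta)$ \cite{GLS}.

Let $\mathcal C$ be the cone of polynomials $\Sigma_0+(1-|u|^2)\Sigma_1$ with $\Sigma_0,\Sigma_1$ sums of squares. It is closed under multiplication by sums of squares. All representations used below have degree at most $4(D+p)$, so $L$ is nonnegative on them.

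\begin{lemma}\label{lem:L}
Let $L$ satisfy \eqref{eq:L}.
\begin{enumerate}
\item If $\|e\|\le1$, then $1+\ip ve\in\mathcal C$.
\item Let $j\le2(D+p)$. In (E), $\|L[v^{\otimes j}]\|_F\le1$. In (B), the absolute values of the entries of $L[v^{\otimes j}]$ sum to at most $1$.
\item If $l,l'$ are affine in $v$ and $l'-l\in\mathcal C$, then $L[g(l')]\ge L[g(l)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) In (E), $2(1+\ip ve)=|u+Pe|^2+(1-|u|^2)+(1-|Pe|^2)$. In (B), $1+\ip ve$ equals
\[
(1-|u|^2)+\sum_i\big[(1+e_i)(u_i^+)^2+(1-e_i)(u_i^-)^2\big].
\]

2) The geometric series gives $1-|u|^{2j}\in\mathcal C$, so $L|u|^{2j}\le1$. In (E), put $A=L[v^{\otimes j}]$. The polynomial $\|A\|_F^2|u|^{2j}-\ip A{v^{\otimes j}}^2$ is a sum of squares, so
\[
\|A\|_F^4=(L\ip A{v^{\otimes j}})^2\le L\ip A{v^{\otimes j}}^2\le\|A\|_F^2.
\]
In (B), each entry is a signed sum of values of $L$ on squared monomials. With all signs made positive, these values add up to $L|u|^{2j}$.

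3) We have $g(l')-g(l)=(l'-l)\int_0^1g'(l+t(l'-l))\,dt$, and the integral is a sum of squares.
\end{proof}

Fact (F3) applies to \eqref{eq:sdp}. By (F2) and $L|u|^{2j}\le1$, all moments lie in $[-1,1]$. The uniform distribution on the cube $[-1/(64n),1/(64n)]$ in each variable has positive definite rational moment matrices of polynomial bit size. It satisfies the remaining constraints with slack at least $16^{-p}/2$. Thus $\log(1/\varrho)$ is polynomial in the size of the program.

\section{Proofs of main results}

\subsection{Construction of $g$}\label{app:poly}

Let $\alpha=a/12$ and $\nu=\lceil\alpha^{-1}\log(8/(\alpha\eta))\rceil$. With $T_\nu$ the Chebyshev polynomial, put $W(t)=T_\nu(1+\alpha^2-t^2)^2$ and
\[
g(t)=\int_0^{t/12}W\Big/\int_0^1W.
\]
The degree is $D=4\nu+1=O(k\Lambda)$, and $4^{-D}\le\eta$. On $[\alpha,1]$ we have $W\le1$. For $0\le t\le\alpha/2$, the bound $T_\nu(1+z)\ge\frac12(1+\sqrt{2z})^\nu$ gives $W(t)\ge\frac14(1+\alpha)^{2\nu}\ge\frac14e^{\alpha\nu}$. Hence $1-g(a)\le8e^{-\alpha\nu}/\alpha\le\eta$, which proves \eqref{eq:g}.

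\subsection{The certificate}\label{app:cert}

\begin{lemma}\label{lem:cert}
Let $(f_j,L_j)$ be any feasible sequence for \eqref{eq:sdp}. For every example and every $\tilde x$ with $\|\tilde x-x\|\le\xi$,
\[
(1-yH(\tilde x))/2\le\bar\ell(x,y).
\]
Consequently \eqref{eq:cert} is an upper bound on $\Rrob^\xi[H-\theta]$.
\end{lemma}

\begin{proof}
Write $y(\tilde x-x)=\xi e$ with $\|e\|\le1$. We first find $e'$ with $\|e'\|\le1$, depending only on $e$ and the cell, such that $\kappa=\ip v{e'}$ satisfies
\begin{equation}\label{eq:slack}
\xi(1+\ip we)-\sigma(1+\kappa)\in\mathcal C.
\end{equation}
In (B), $\sigma=0$ and this is Lemma~\ref{lem:L}. In (E), let $\omega=(R^2+|Pe|^2)/2$ and $e'=RPe/\omega$, with $e'=0$ if $\omega=0$. Then $|e'|\le1$ and
\[
|\ip{w_0}e|\le\sqrt{1-R^2}\sqrt{1-|Pe|^2}\le1-\omega.
\]
So $1+\ip we$ is a nonnegative constant plus $\omega(1+\kappa)$. Since $\xi\omega\ge\sigma$, \eqref{eq:slack} follows.

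Fix $j$ and write $L=L_j$, $\ell=\ell_{f_j,L_j}(x,y)$. Suppose first that $\ell<1$, so that $\ell=L[\phi(M)]$. Put $l'=y(\ip w{\tilde x}+b)/s$ and $\beta=\sigma/s\le1$. By \eqref{eq:slack}, $l'-M-\beta(\kappa+\frac12)\in\mathcal C$. Lemma~\ref{lem:L} gives
\begin{equation}\label{eq:mono}
L[g(l')]\ge L[g(M)]+\beta L[(\kappa+\tfrac12)\Psi],
\end{equation}
where $\Psi=\int_0^1g'(M+t\beta(\kappa+\frac12))\,dt$ is a sum of squares.

In a final cell the last term vanishes. Otherwise we are in (E). Since $p/2$ is even, $\kappa+\frac12+(2\kappa)^{p/2}$ is nonnegative for real $\kappa$. By (F2),
\[
L[(\kappa+\tfrac12)\Psi]\ge-L[(2\kappa)^{p/2}\Psi]\ge-\sqrt{L(2\kappa)^p\,L\Psi^2}.
\]
To bound $L\Psi^2$, note that (F1) gives $g'(z)^2\le(D^2/12)^2(1+(z/6)^{2D})$ on $\R$. We also have
\[
\Big(\frac{z_1+z_2}6\Big)^{2D}\le\Big(\frac{z_1}3\Big)^{2D}+\Big(\frac{z_2}3\Big)^{2D}.
\]
By \eqref{eq:phi}, $L(M/3)^{2D}\le\ell<1$. By Lemma~\ref{lem:L}, $L\kappa^{2D}\le1$, and so $L(\kappa+\frac12)^{2D}\le2^{2D}$. Convexity of $\pi\mapsto L\pi^2$ now yields $L\Psi^2\le3(D^2/12)^2\le D^4$.

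Let $H_j$ be the $j$th clipped term of $H$. Since $g$ is odd, $yH_j(\tilde x)=\mathrm{clip}\,L[g(l')]$. From \eqref{eq:mono} and \eqref{eq:phi},
\[
\frac{1-yH_j(\tilde x)}2\le\min\{1,\ell\}+\frac{D^2}2\sqrt{L_j(2\kappa)^p},
\]
with the last term absent in a final cell. This inequality is trivial when $\ell\ge1$.

It remains to average over $j$ in a non-final cell. Let $\bar A$ be the average of the $A(L_j)$. Lemma~\ref{lem:L} and the constraints of \eqref{eq:sdp} give $\|\bar A\|_F^2\le1/J+16^{-p}=2\cdot16^{-p}$. As $e'$ does not depend on $j$, the average of $L_j(2\kappa)^p$ is $2^p\ip{\bar A}{e'^{\otimes p}}\le\sqrt2\,2^{-p}$. By concavity of the square root, the last term averages to at most $D^22^{-p/2}\le\eta$.

Finally, $y(H(\tilde x)-\theta)\ge1-2\bar\ell-y\theta$, which is positive outside the event in \eqref{eq:cert}.
\end{proof}

\subsection{Filters and estimation}

\begin{lemma}\label{lem:filter}
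Fix $w=w(u^*)$ with $|u^*|\le1$, and let $L^*$ be evaluation at $u^*$. With probability at least $1/2$, some $f\in\mathcal F$ satisfies
\[
\E\ell_{f,L^*}\le\Pp\{y(\ip wx+b)\le\xi+\gamma/2\}+8\eta.
\]
\end{lemma}

\begin{proof}
We first find $f$ with
\begin{equation}\label{eq:net}
\big(\E\ip{w-f}x^{2D}\big)^{1/(2D)}\le2R\sqrt{D/q}.
\end{equation}
A standard Gaussian variable has $2D$th moment $(2D-1)!!\le D^D$.

In (B), write $w$ as the mean of a random vector that is zero or a signed coordinate vector. Let $f$ be the average of $q$ independent copies. For fixed $x$, symmetrization and Khintchine's inequality bound the mean of $\ip{w-f}x^{2D}$ over $f$ by $(4D/q)^D$. Averaging over $x$ shows that some $f\in\mathcal F$ satisfies \eqref{eq:net}.

In (E), consider the symmetric set
\[
Z=\{z:\ \E\ip zx^{2D}\le2(D/q)^D,\ |z|\le2\sqrt n\}.
\]
By Markov's inequality it contains $G/\sqrt q$ with probability at least $1/4$. Let $v^*=v(u^*)$. By symmetry, the probability that $G/\sqrt q\in v^*+Z$ is
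\[
e^{-q|v^*|^2/2}\,\E_G\big[\mathbf 1_Z(G/\sqrt q)\cosh(\sqrt q\ip G{v^*})\big]\ge\tfrac14e^{-q/2}.
\]
Such a draw is kept and satisfies \eqref{eq:net}. One occurs with probability at least $1-1/e$.

Next, $\gamma+\sigma\ge R\Delta/\sqrt3$. In (B) this is clear. In (E), both definitions of $\sigma$ give $\gamma+\sigma\ge R\max\{\gamma,\sqrt{\gamma\xi}\}$, and $\Delta^2=\gamma^2+2\gamma\xi$. By the choice of $q$, the right side of \eqref{eq:net} is at most $s/4$. So $\zeta=\mu(w)-\mu(f)$ satisfies $\E(2\zeta)^{2D}\le4^{-D}\le\eta$.

Call an example \emph{good} if $y(\ip wx+b)>\xi+\gamma/2$, that is, if $\mu(w)>3a$. On an example that is not discarded, $M(u^*)=\min\{\mu(f),1\}+\zeta$ and $|M(u^*)|\le1+|\zeta|$.

Suppose $|\zeta|\le1/2$. Then the loss is at most $\eta+1/(1-\eta)+4^{-D}\le1+4\eta$. A good example is not discarded and has $3a\le M(u^*)\le3/2$, so its loss is at most $3\eta$.

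Suppose $|\zeta|>1/2$. If the example is not discarded, then $|M(u^*)|\le3|\zeta|$ and $|M(u^*)-2a|\le4|\zeta|$. By (F1) the loss is at most $4(2\zeta)^{2D}$. This bound also covers discarded examples.

In all cases $\ell_{f,L^*}\le\mathbf 1\{\text{not good}\}+4\eta+4(2\zeta)^{2D}$. Take expectations.
\end{proof}

\begin{lemma}\label{lem:est}
A non-adaptive batch of $|\mathcal F|(n+1)^{O(D)}$ queries of tolerance $e^{-Ck\Lambda^2}$ gives estimates $\widehat\E\,\ell_{f,L}$, affine in $L$, that are within $\eta$ of $\E\ell_{f,L}$ for all $f\in\mathcal F$ and all $L$ satisfying \eqref{eq:L}.
\end{lemma}

\begin{proof}
We have $M=M_0+(yR/s)\ip vx$, where $M_0$ does not depend on $u$. Both $|M_0|$ and $R/s$ are $e^{O(\Lambda)}$, by the norm bound on the filters and $s\ge\gamma$. Since $|\phi|\le4$ on $[-1,1]$, (F1) bounds its coefficients. Expanding, and using $|x_i|\le1$,
\[
\ell_{f,L}(x,y)=\sum_{j\le2D}\ \sum_{i_1,\dots,i_j}\psi_{f,i_1\dots i_j}(x,y)\,L[v_{i_1}\cdots v_{i_j}],
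\]
where the functions $\psi$ do not depend on $L$ and are bounded by $e^{O(D\Lambda)}$. Query each of them after rescaling. By Lemma~\ref{lem:L}, the absolute values of the moments sum to at most $(2D+1)n^D$ in (E) and $2D+1$ in (B). Hence tolerance $e^{-O(D\Lambda)}$ suffices.
\end{proof}

\subsection{Extracting a direction}

\begin{lemma}\label{lem:hint}
Let $A$ be a symmetric tensor of order $p$ with $\|A\|_F\le1$. Let $|v^*|\le1$ and $\ip A{v^{*\otimes p}}>16^{-p}$. With probability at least $n^{-p}e^{-Cp^2}$, the contraction in step 2 applied to $A$ gives $|\ip{v^*}{\hat e}|\ge1/64$.
\end{lemma}

\begin{proof}
Put $\alpha=1/16$. Let $\omega_l$ be the norm of $A$ contracted with $v^*$ in $l$ slots. As $\omega_0\le1$ and $\omega_p>\alpha^p$, there is $i<p$ with $\omega_{i+1}>\alpha^{i+1}$ and $\omega_l\le\alpha^l$ for all $l\le i$. Step 2 chooses this $i$ with probability $1/p$. Let $Y$ be the tensor left after the $i$ Gaussian contractions.

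Suppose for the moment that each Gaussian vector has mean $tv^*$, with $t=4\sqrt p/\alpha^2$. Expanding $Y$ gives $2^i$ uncorrelated terms, so
\begin{align*}
\E\|Y-\E Y\|_F^2&=\sum_{l<i}\binom il t^{2l}\omega_l^2\\
&\le(t\alpha)^{2i}\big((1+(t\alpha)^{-2})^i-1\big)\le\frac{\alpha^2}8(t\alpha)^{2i}.
\end{align*}
With probability at least $1/2$ we have $\|Y-\E Y\|_F\le\frac\alpha2(t\alpha)^i$. Then $\|Y\|_F\le2(t\alpha)^i$, while $Y$ contracted once with $v^*$ has norm greater than $\frac\alpha2(t\alpha)^i$. Fix all indices of $Y$ but one, and sum squares over the possible choices. It follows that some resulting vector $z\ne0$ has $|\ip{v^*}z|\ge\alpha|z|/4$. The coordinate vectors select it with probability at least $n^{-p}$.

The likelihood ratio of the shifted Gaussians to the standard ones has second moment $e^{it^2|v^*|^2}=e^{O(p^2)}$. By Cauchy--Schwarz, an event of probability at least $1/2$ under the shifted law has probability at least $e^{-O(p^2)}$ under the standard law.
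\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:main}

\emph{The reference classifier.} Choose $(w^*,b^*)$ with $\|w^*\|_*\le1$ and margin error at most $\OPT_\rho+\eta$. Truncating $b^*$ to $[-3,3]$ does not change this error. A trial has $|b-b^*|\le\gamma/8$ with probability $\gamma/32$.

If the trial projects, let $w^\circ$ be the projection of $w^*$. Otherwise let $w^\circ=w^*$. In the first case $w^*-w^\circ$ has norm at most $1$ and is orthogonal to the $n_0$ examples drawn. Symmetrization and contraction \cite{LT} bound the expectation of
\[
\sup_{|z|\le1}\Big(\E|\ip zx|-\frac1{n_0}\sum_i|\ip z{x_i}|\Big)
\]
by $2/\sqrt{n_0}$. So with probability at least $1/2$,
\[
\Pp\{|\ip{w^*-w^\circ}x|>\gamma/4\}\le16/(\gamma\sqrt{n_0})\le\eta.
\]
On these events, every $w$ with $\|w-w^\circ\|_*\le\gamma/8$ satisfies
\begin{equation}\label{eq:ref}
\Pp\{y(\ip wx+b)\le\xi+\gamma/2\}\le\OPT_\rho+2\eta.
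\end{equation}
Projection does not increase distances, so certificates obtained in $\R^n$ remain valid in the original space.

\emph{One round.} Call round $r$ \emph{accurate} if its cell contains a vector $w=w_0+Rv^*$ within $(r-1)\gamma/(128r_0)$ of $w^\circ$. The first round is accurate. Consider an accurate round in which the conclusions of Lemmas~\ref{lem:filter} and~\ref{lem:est} hold. There are two cases.

In the first case, $L^*$ is feasible in all $J$ programs. This always holds in a final cell. Then \eqref{eq:ref} and the two lemmas give $\E\ell_{f_j,L_j}\le\OPT_\rho+13\eta$ for every $j$. Hence
\begin{equation}\label{eq:success}
\E\bar\ell\le\OPT_\rho+14\eta,
\end{equation}
and we call the trial \emph{successful}.

In the second case, $\ip{A(L_j)}{v^{*\otimes p}}>16^{-p}$ for some $j$. The cell is not final, so $R\ge\gamma$. By Lemma~\ref{lem:hint}, with probability $e^{-O(\Lambda^2)}$ step 2 chooses this $j$ and finds $\hat e$ such that $\lambda^*=R\ip{v^*}{\hat e}$ has $|\lambda^*|\ge R/64$. With further probability at least $\gamma/(256r_0)$, step 3 draws $\lambda$ between $0$ and $\lambda^*$ and within $\gamma/(128r_0)$ of $\lambda^*$.

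Write $w=w_0+\lambda^*\hat e+w_\perp$, a sum of three orthogonal vectors. The vector $w_0+\lambda\hat e+w_\perp$ has norm at most $1$, and $w_\perp$ is orthogonal to the new center. It therefore lies in the new cell, and the next round is accurate. Moreover $|\lambda|\ge R/128$, so $R^2$ is multiplied by at most $1-2^{-14}$.

After $r_0-1$ such steps, $R^2\le\gamma$ and the cell is final. All the probability bounds above hold conditionally on the past, and $r_0=O(\Lambda)$. A trial therefore succeeds with conditional probability $e^{-O(\Lambda^3)}$. This remains true if each batch of queries is answered correctly only with probability $1/2$. With the stated number of trials, one succeeds with probability at least $1-\delta/2$.

\emph{Validation.} For either label, $(1-y\theta)/2$ runs through the midpoints of $\lceil1/\eta\rceil$ equal subintervals of $[0,1]$ as $\theta$ runs through $\Theta$. The average of \eqref{eq:cert} over $\Theta$ is thus at most $\E\bar\ell+\eta$. By \eqref{eq:success}, some candidate has \eqref{eq:cert} at most $\OPT_\rho+15\eta$.

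By Hoeffding's inequality, $O(\eta^{-2}(\Lambda^3+\log(2/\delta)))$ examples make all validation estimates accurate with probability $1-\delta/2$. Lemma~\ref{lem:cert} holds for every trial, successful or not. Hence $\Rrob^\xi[h]\le\widehat{\mathcal R}\le\OPT_\rho+17\eta$.

\emph{Resources.} A batch of $Q_0$ queries is answered to tolerance $\tau$, with probability $1/2$, from $O(\tau^{-2}\log Q_0)$ fresh examples. In Lemma~\ref{lem:est}, $\log Q_0$ is $e^{O(\Lambda)}$ in (E) and $e^{O(\Lambda)}\log d$ in (B). Multiplying by the numbers of rounds and trials gives the bounds on $m$.

Each round solves $J|\mathcal F|$ programs of size $J(n+1)^{O(D+p)}$, and $J=e^{O(\Lambda)}$. We have $|\mathcal F|=e^{O(q)}$ in (E) and $|\mathcal F|\le(2d+1)^q$ in (B). Since $k\le1/(k\Delta^2)$, the bounds on $T$ follow. The score $H$ consists of $J$ polynomials of degree $D$ in $n$ variables, which gives the evaluation time. Apart from the projection, the data are accessed only through statistical queries.

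\subsection{Proof of Theorem~\ref{thm:sq}}\label{app:sq}

\emph{Adding the adversary.} Let $\|x\|\le1$ and $\|w\|_*=1$, with $w\ge0$ in (B). Define
\begin{equation}\label{eq:embed}
\begin{aligned}
\text{(E):}\quad&x'=(x/2,\ y\xi),&&w'=(\Delta w,\ \xi)/\rho,\\
\text{(B):}\quad&x'=x/2+y\xi\mathbf 1,&&w'=w.
\end{aligned}
\end{equation}
In both cases $\|x'\|\le1$ and $\|w'\|_*=1$. Also $y\ip{w'}{x'}>\rho$ exactly when $y\ip wx>2\Delta$. The adversary can remove the term containing $y$. So a classifier with a given robust error on $(x',y)$ yields a predictor of $y$ from $x$ with at most that error.

\emph{The distributions.} Put $K=4\log(2/\tau)$, so that $24\le K\le1/(640\Delta)$. Let $N$ be the largest odd integer not exceeding $1/(320^2K\Delta^2)$. Then $N\ge2K$ and $N\ge c/(K\Delta^2)$. Take $N$ blocks of $B$ coordinates, with $B=64$ in (E) and $B=\lfloor d/N\rfloor\ge\max\{64,\sqrt d\}$ in (B). Unused coordinates of $x$ are zero.

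Consider sets $S$ containing one coordinate from each block. A greedy choice gives a family $\mathcal S$ of at least $B^N/(2^NB^{N/2})=(B/4)^{N/2}$ such sets, any two of which differ in at least $N/2$ blocks.

Let $x$ be uniform in $\{-1,1\}^{NB}$, let $z_S=\sum_{i\in S}x_i$, and put $\vartheta=\sqrt{K/N}<1$. Under $\Pp_S$, the label has conditional mean $F_S(x)=\sin(\vartheta z_S)$. Apply \eqref{eq:embed} after normalizing $x$, with $w$ the normalized indicator of $S$. In both settings, $yz_S>16N\Delta$ implies $y\ip{w'}{x'}>\rho$.

\emph{The benchmark.} Let $Z_j$ be a simple random walk and $E_j=\E\sin(\vartheta|Z_j|)$. The addition formula gives
\[
E_{j+1}=\cos\vartheta\,E_j+\sin\vartheta\,\Pp\{Z_j=0\}.
\]
For even $j<N$ we have $\Pp\{Z_j=0\}\ge1/\sqrt{2N}$. Summing the geometric series and using $\cos\vartheta\le e^{-\vartheta^2/2}$,
\[
E_N\ge\frac{1-\cos^{N+1}\vartheta}{\sqrt{2N}\sin\vartheta}\ge\frac{1-e^{-K/2}}{\sqrt{2K}}\ge\frac{0.7}{\sqrt K}.
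\]
Since $Z_N$ is odd and its atoms are at most $1/\sqrt N$, we have $\Pp\{|Z_N|\le t\}\le2t/\sqrt N$. Therefore
\[
\Pp_S\{yz_S>16N\Delta\}\ge\frac{1+E_N}2-32\Delta\sqrt N\ge\frac12+\frac1{4\sqrt K}.
\]
Thus $\OPT_\rho\le1/2-1/(4\sqrt K)$ for every $S$.

\emph{Correlations.} For distinct $S,S'\in\mathcal S$, the product formula for sines gives
\[
|\E F_SF_{S'}|\le\cos^{|S\triangle S'|}\vartheta\le e^{-K/2}=\tau^2/4.
\]
Let $|\chi(x)|\le1$, and suppose that $|\E\chi F_S|>\tau$ for $t$ members of $\mathcal S$. Apply Cauchy--Schwarz to the sum of these $F_S$, each taken with the sign of its correlation. This gives $t^2\tau^2\le t+t^2\tau^2/4$, so $t\le2/\tau^2$.

\emph{The queries.} Fix the learner's random choices. Answer each query with its mean under the law in which $y$ is uniform and independent of $x$. A query is a function $\psi(x,y)$ of the original example. Its mean under $\Pp_S$ differs from our answer by $\E\chi F_S$, where $\chi=(\psi(\cdot,1)-\psi(\cdot,-1))/2$. So each answer is valid for all but $2/\tau^2$ sets $S$.

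The final classifier yields a predictor $\chi$ with values in $\{-1,1\}$. For all but $2/\tau^2$ further sets, its error is at least $(1-\tau)/2$. This exceeds $\OPT_\rho+\epsilon$, because $\epsilon\le0.2/\sqrt K$ and $\tau/2=e^{-K/4}<0.05/\sqrt K$.

For each $S$, consider the oracle that gives these answers whenever they are valid. Averaging over $S$ and the learner's randomness, success with probability $1/2$ requires $2(Q+1)/\tau^2\ge|\mathcal S|/2$. Hence
\[
Q+1\ge e^{-K/2}(B/4)^{N/2}\ge B^{N/4},
\]
where we used $K\le N/2$ and $B\ge64$. Both claims follow.

\subsection{Proof of Theorem~\ref{thm:xor}}\label{app:xor}

Given an equation with set $I$ and sign $t$, let $x$ have independent uniform signs on $I$ and zeros elsewhere. Put $y=(-1)^{(K-1)/2}\,t\prod_{i\in I}x_i$. Apply \eqref{eq:embed} to $x/\sqrt K$ and give the result to the learner.

If the signs $t$ are uniform, then $y$ is uniform and independent of $x$. Every predictor of $y$ from $x$ has error $1/2$.

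Suppose instead that there is a hidden $z$. The top Fourier coefficient of majority on $K$ bits is $(-1)^{(K-1)/2}2^{1-K}\binom{K-1}{(K-1)/2}$, which has absolute value at least $1/\sqrt{2K}$. The noise halves the correlation, and $\ip zx$ is an odd integer. Thus
\[
\Pp\{y\ip zx\ge1\}\ge\frac12+\frac1{4\sqrt{2K}}\ge\frac12+\frac1{6\sqrt K}.
\]
Take $w=z/\sqrt N$. Since $1/\sqrt{NK}>2\Delta$, we get $\OPT_\rho\le1/2-1/(6\sqrt K)$. With probability $9/10$, the learner therefore yields a predictor of $y$ from $x$ with error at most $1/2-1/(12\sqrt K)$. By Hoeffding's inequality, testing it on $O(K)$ fresh equations distinguishes the two cases with probability at least $2/3$.

\end{document}
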